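# Shape-Independent Multigrid Convergence on Semi-structured Tetrahedral Meshes by Plane Relaxation across Interfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multigrid method is constructed for linear finite elements on regular (Bey) refinements of an arbitrary conforming tetrahedral input mesh. It applies to diffusion equations and to symmetric elliptic systems without lower-order terms, such as linear elasticity, whose coefficients are constant on each input tetrahedron. The convergence factor is bounded by an absolute constant less than one, with no condition on element shapes, anisotropies or coefficient jumps. For $M$ input tetrahedra, $L$ refinements and $N=8^LM$ elements, one cycle costs $O(N+M^26^L)$ arithmetic operations, which is $O(N)$ for fixed $M$. The smoother relaxes planes that are continued across the interfaces, and the cycle is stabilized by Chebyshev polynomials. For scalar problems on periodic grids, the two-grid convergence of colored point, line and plane smoothers is also determined up to constant factors. There, two zebra-plane sweeps chosen from the shape always suffice, even for slivers and caps.

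## 1. Introduction and terminology

Geometric multigrid is particularly efficient on semi-structured meshes, where an unstructured input mesh describes the geometry and each of its tetrahedra is refined regularly [6]. Refinement does not repair a badly shaped input element, however, and the constants of standard multigrid theory depend on the worst shape present.

Gmeiner, Gradl, Gaspar and Rüde [10] studied this dependence by local Fourier analysis (LFA) and proposed line and plane smoothers for several types of degenerate tetrahedra. Three difficulties remained:

- No satisfactory block smoother was found for slivers and caps.
- It was unclear how to define lines and planes on the whole domain. In one experiment, interfaces that cut the lines raised the convergence factor from 0.072 to 0.847.
- The cost per unknown of the plane solves grew with the size of the planes.

The aim of this paper is to overcome all three in a single method with a complete convergence proof.

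Let $\mathcal T_0$ be a conforming mesh of $M$ tetrahedra of positive volume. We call them *macro elements*, and their vertices may be numbered arbitrarily. Let $\mathcal T_\ell$ be the result of $\ell$ steps of Bey's refinement [7]. Let $V_\ell$ be the space of continuous piecewise linear functions on $\mathcal T_\ell$ with values in $\mathbb R^r$ that vanish on a union $\Gamma_D$ of boundary faces of $\mathcal T_0$. We consider

$$a(u,v)=\sum_{T\in\mathcal T_0}\int_T \mathbb C_T\nabla u:\nabla v .$$

Each $\mathbb C_T$ is a constant, symmetric, positive semidefinite operator on $\mathbb R^{r\times3}$ whose quadratic form is positive on matrices of rank one. We assume that $a$ is positive definite on $V_L$ and denote its operator by $A:V_L\to V_L^*$. Anisotropic diffusion and anisotropic or nearly incompressible elasticity are included.

**Theorem 1.** *There is an absolute constant $\kappa$ such that, under these assumptions, the symmetric multigrid operator $B$ of Section 4 satisfies*

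$$\operatorname{spec}(BA)\subset[1/\kappa,\,1].$$

*Hence the iteration $u\leftarrow u+B(f-Au)$ contracts the energy norm of the error with factor at most $1-1/\kappa$. With $N=8^LM$, one application of $B$ takes at most $C_r(N+M^26^L)$ arithmetic operations, and the setup takes at most $C_r(N+M^34^L)$. The constant $C_r$ depends only on $r$.*

The terms containing $M^2$ and $M^3$ come from dense solves of systems with $O(M)$ unknowns. Both are at most $N$ once $(4/3)^L\ge M$.

The closest earlier results belong to the algebraic multilevel iteration (AMLI) of Axelsson and Vassilevski [5]; see also [12]. AMLI needs two ingredients. The first is a strengthened Cauchy–Schwarz inequality between the coarse space and its hierarchical complement. The second is a cheap preconditioner on that complement, the so-called pivot block. For scalar problems on triangles, Axelsson and Padiy [4] and Axelsson and Margenov [3] constructed pivot-block preconditioners that are uniform over all shapes and anisotropies. For tetrahedra, the first ingredient is available with the universal constant $\sqrt{9/10}$ [1, 8]. To our knowledge the second has been missing.

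Other robust results have a different scope. Uniform V-cycle estimates such as [17] assume that the anisotropy is aligned with the grid. Yu, Xu and Zikatanov [19] treat non-aligned uniform grids, for two levels and two dimensions. Spectral coarse spaces give general two-level bounds [13], but their dimension is determined by local eigenproblems. The nearly linear-time solver of [9] depends on element quality.

Our construction represents the hierarchical complement redundantly, by one function on each odd grid plane. These functions are tied together at the interfaces by linear conditions that do not involve the geometry. In this representation the energy can be replaced by a sum of five-point forms, and the problem separates into two-dimensional problems. A second multigrid method solves these, using lines that also cross the interfaces. We borrow the polynomial stabilization from [5], the auxiliary space argument from [16, 18], and the use of inexact multigrid plane solves from work such as [14]. Aggregation was combined with AMLI in [15], among others.

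The paper is organized as follows. Section 2 describes the splitting on one coarse element. Section 3 defines plane relaxation across interfaces and proves its stability. Section 4 builds the multigrid method and proves Theorem 1. Section 5 returns to the LFA setting and determines which smoothers each shape requires.

Unless stated otherwise, $C$ denotes an absolute constant. We write $a(u)=a(u,u)$, and $a_K(u)$ for the contribution of a set $K$.

## 2. Hierarchical splitting on tetrahedral grids

### 2.1. General definitions

Fix $\ell\ge1$ and put $n=2^\ell$. We call $\mathcal T_\ell$ the fine mesh and $\mathcal T_{\ell-1}$ the coarse mesh. A *node* is a vertex of the fine mesh, and $I:V_\ell\to V_{\ell-1}$ is nodal interpolation.

Let a macro element $T$ have vertices $\mathbf p_0,\dots,\mathbf p_3$ and barycentric coordinates $\lambda_0,\dots,\lambda_3$. Define

$$y_0=0,\qquad y_i=n(\lambda_0+\dots+\lambda_{i-1}),\qquad y_{ij}=y_j-y_i,\qquad \mathbf e_m=\frac{\mathbf p_{m-1}-\mathbf p_m}{n},$$

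where $\mathbf p_{-1}=\mathbf p_3$. A step $\mathbf e_m$ changes $y_{ij}$ by $\delta_{jm}-\delta_{im}$, and

$$T=\{y_0\le y_1\le y_2\le y_3\le y_0+n\}.\tag{1}$$

The six unordered pairs $\gamma=ij$ are called *directions*. In formulas involving directions, $i,j,k,l$ is a permutation of $0,1,2,3$.

Bey's refinement coincides with Freudenthal's subdivision [7]: the fine mesh in $T$ is cut out by the planes $y_{ij}\in\mathbb Z$. Every fine element $\tau$ has volume $|\tau|=|T|/n^3$ and vertices

$$\mathbf x,\quad \mathbf x+\mathbf e_i,\quad \mathbf x+\mathbf e_i+\mathbf e_j,\quad \mathbf x+\mathbf e_i+\mathbf e_j+\mathbf e_k$$

for some node $\mathbf x$ and some permutation. Since $\sum_m\mathbf e_m=0$, each of the four vectors $\mathbf e_m$ is an edge vector of $\tau$.

A plane $y_{ij}=t$ is *even* or *odd* according to the parity of $t$. The even planes cut out the coarse mesh. Each coarse element is crossed by one odd plane of each direction. Four of these planes cut off its corner children, and the other two divide the inner octahedron into four children.

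On $T$ we define six positive definite quadratic forms on $\mathbb R^r$,

$$w_\gamma(c)=|\tau|\;\mathbb C_T(c\otimes\nabla y_\gamma):(c\otimes\nabla y_\gamma).$$

Because $y_{ik}=y_{ij}+y_{jk}$, they satisfy

$$w_{ik}\le 2w_{ij}+2w_{jk}.\tag{2}$$

### 2.2. Analysis on one coarse element

The function $\psi_\gamma=\operatorname{dist}(y_\gamma,2\mathbb Z)$ is piecewise linear on the fine mesh. It equals one at the nodes on odd planes of direction $\gamma$ and zero at all other nodes.

On a coarse element $K$, the six functions $\psi_\gamma$ have their kinks on different planes, so they are linearly independent. They vanish at the vertices of $K$, and $K$ has six further nodes. Every $u\in V_\ell$ therefore has a unique representation

$$u|_K=Iu|_K+\sum_\gamma c_\gamma(K)\,\psi_\gamma,\qquad c_\gamma(K)\in\mathbb R^r.\tag{3}$$

**Lemma 1.** *Let $K$ be a coarse element.*

*(a) $a_K(Iu)\le10\,a_K(u)$.*

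*(b) $w_\gamma(c_\gamma(K))\le\frac12a_K(u)$ for every $\gamma$.*

*(c) Let $\Delta$ be a face of $K$, and fix one of its three midlines. The sum of the $c_\gamma(K)$ over the odd planes containing this midline is a linear function of $u|_\Delta$ alone. In particular, $c_{ij}+c_{jk}$ does not jump across a coarse face of direction $ik$ inside $T$, and $c_{ij}$ does not jump across one of direction $kl$.*

Part (a) is equivalent to the known Cauchy–Schwarz bound of [1, 8]. We include a short proof.

*Proof.* (a) Give each corner child the weight $\omega_\tau=\frac12$ and each inner child the weight $\omega_\tau=-\frac14$. On either side of any of the six odd planes, the weights sum to $\frac12$. Thus $\sum\omega_\tau=1$ and $\sum\omega_\tau\nabla\psi_\gamma|_\tau=0$, so that

$$\nabla Iu=\sum_\tau\omega_\tau\nabla u|_\tau .$$

Apply the Cauchy–Schwarz inequality, with $\sum\omega_\tau^2=\frac54$ and $|K|=8|\tau|$.

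(b) Take two children $\tau,\tau'$ with a common face in the odd plane of direction $\gamma$. By (3), their gradients differ by $\pm2c_\gamma(K)\otimes\nabla y_\gamma$. Hence $4w_\gamma(c_\gamma(K))\le2a_\tau(u)+2a_{\tau'}(u)$.

(c) Let $\Delta$ have direction $ik$. On $\Delta$ we have $\psi_{ik}=0$, $\psi_{jk}=\psi_{ij}$ and $\psi_{kl}=\psi_{il}$. Therefore

$$(u-Iu)|_\Delta=(c_{ij}+c_{jk})\psi_{ij}+(c_{il}+c_{kl})\psi_{il}+c_{jl}\psi_{jl}.$$

The three functions on the right correspond to the three midlines. Each equals one at the ends of its midline and zero at the other four nodes of $\Delta$. They are linearly independent and are determined by $\Delta$ alone. ∎

## 3. Plane relaxation across interfaces

### 3.1. Sheets and interface conditions

A *sheet* $P$ is the intersection of a macro element with an odd plane $y_{ij}=t$, where $i<j$ and $0<t<n$. We use the same letter for its set of nodes. By (1), in coordinates along $\mathbf e_k$ and $\mathbf e_l$, a sheet of direction $02$ or $13$ is a lattice rectangle with sides $t$ and $n-t$. Every other sheet is a lattice triangle $\{0\le p\le q\le s\}$ with $s\in\{t,n-t\}$. The sides of a sheet lie on macro faces, and its corners lie on macro edges.

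Every sheet carries its own grid function $v_P:P\to\mathbb R^r$, so a node on several sheets carries several values. For $P$ of direction $ij$ we define the five-point energy

$$b_P(v_P)=\sum_{\mathbf x\in P}w_{ij}(v_P(\mathbf x))+\sum_{m\in\{k,l\}}\ \sum_{\mathbf x,\,\mathbf x+\mathbf e_m\in P}(w_{im}+w_{jm})\big(v_P(\mathbf x+\mathbf e_m)-v_P(\mathbf x)\big),\tag{4}$$

and we put $b(v)=\sum_Pb_P(v_P)$.

Let $U$ be the space of families $v=(v_P)$ that satisfy two interface conditions.

- **Side condition.** Let $\sigma$ be a side of a sheet, lying in the macro face $F$. The function $\sum_{P\subset T,\,P\supset\sigma}v_P|_\sigma$ is the same for the macro elements $T$ containing $F$. It is zero if $F\subset\Gamma_D$.
- **Corner condition.** Let $\mathbf x$ be a node on a macro edge. The value $\sum_{P\subset T,\,P\ni\mathbf x}v_P(\mathbf x)$ is the same for all macro elements $T$ containing $\mathbf x$. It is zero if $\mathbf x\in\Gamma_D$.

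In the side condition, each macro element contributes a triangle and possibly a rectangle. It has the same form as the matching equations for normal surfaces in topology [11].

By these conditions, the nodal values

$$(Rv)(\mathbf x)=\sum_{P\subset T,\ P\ni\mathbf x}v_P(\mathbf x),\qquad \mathbf x\in T,$$

do not depend on $T$ and vanish on $\Gamma_D$. They define a linear map $R:U\to V_\ell$.

The *class* of a sheet $y_{ij}=t$ is the number $\min(t,n-t)$. On a macro face or macro edge, each $y_{ij}$ with $i<j$ is constant or equals $n\lambda$ or $n-n\lambda$, for one barycentric coordinate $\lambda$ of that face or edge. The interface conditions therefore couple only sheets of the same class.

Thus $(U,b)$ is an orthogonal sum of fewer than $n$ independent problems, one for each class. Each of them has at most $12M$ sheets. A class plays the role of a plane through the whole domain.

### 3.2. Two-grid analysis

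**Lemma 2.** *There is an absolute constant $C_1$ such that $a(Rv)\le C_1b(v)$ for all $v\in U$.*

*Proof.* Let $\hat v_P$ be the finite element function on $T$ with values $v_P$ on $P$ and zero at the other nodes. Then $Rv=\sum_{P\subset T}\hat v_P$ on $T$. A fine element $\tau\subset T$ meets six sheets of $T$, so $a_\tau(Rv)\le6\sum_Pa_\tau(\hat v_P)$.

Let $P$ have direction $ij$, and let $d_m$ be the increment of $\hat v_P$ along the edge $\mathbf e_m$ of $\tau$. Then

$$\nabla\hat v_P|_\tau=d_j\otimes\nabla y_{ij}+d_k\otimes\nabla y_{ik}+d_l\otimes\nabla y_{il},$$

and consequently

$$a_\tau(\hat v_P)\le3\big(w_{ij}(d_j)+w_{ik}(d_k)+w_{il}(d_l)\big).$$

The edge $\mathbf e_j$ is transversal to $P$, so $d_j$ is zero or, up to sign, a value of $v_P$. The edges $\mathbf e_k$ and $\mathbf e_l$ are parallel to $P$, so $d_k$ and $d_l$ are zero or differences occurring in (4). Each node belongs to at most 24 fine elements of $T$, and summation completes the proof. ∎

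The converse estimate is the main step.

**Lemma 3.** *There is an absolute constant $C_2$ such that for every $u\in V_\ell$ there is $v\in U$ with*

$$u=Iu+Rv,\qquad b(v)\le C_2\,a(u).$$

*Proof.* **Construction.** Fix $T$ and a node $\mathbf x\in T$ that is the midpoint of a coarse edge. We select a set $\mathcal K(\mathbf x)$ of coarse elements of $T$ containing $\mathbf x$.

- If $\mathbf x$ is interior to $T$, take all of them.
- If $\mathbf x$ is interior to a macro face $F$, two coarse triangles of $F$ contain it. Take the two elements having these triangles as faces.
- If $\mathbf x$ lies on a macro edge, take the only such element.

To justify the last case, note that an even plane through $\mathbf x$ contains the coarse edge through $\mathbf x$. If $\mathbf x$ lies on a macro edge, the plane therefore contains a vertex of $T$. It is then of the form $y_{ij}=0$ or $y_{ij}=n$ with $i<j$, and it does not meet the interior of $T$.

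For a sheet $P\subset T$ of direction $\gamma$, define

$$v_P(\mathbf x)=\frac1{|\mathcal K(\mathbf x)|}\sum_{K\in\mathcal K(\mathbf x)}c_\gamma(K),\qquad\mathbf x\in P.$$

Evaluating (3) at $\mathbf x$ and averaging gives

$$\sum_{P\subset T,\ P\ni\mathbf x}v_P(\mathbf x)=(u-Iu)(\mathbf x).$$

This proves the corner condition.

Now let $\mathbf x\in\sigma\subset F$. The elements of $\mathcal K(\mathbf x)$ correspond one-to-one to the coarse triangles $\Delta\subset F$ containing $\mathbf x$. Hence $\sum_{P\subset T,\,P\supset\sigma}v_P(\mathbf x)$ is the mean, over these triangles, of the sums in Lemma 1(c) for the midlines $\sigma\cap\Delta$. It is a linear function of $u|_F$ alone, which proves the side condition. Thus $v\in U$ and $Rv=u-Iu$.

**The values.** Let $P$ have direction $ij$. By convexity and Lemma 1(b),

$$w_{ij}(v_P(\mathbf x))\le\tfrac12\sum_{K\in\mathcal K(\mathbf x)}a_K(u).\tag{5}$$

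**The differences.** Let $\mathbf x$ and $\mathbf x'=\mathbf x+\mathbf e_k$ belong to $P$. Since $y_{ij}$ is odd on $P$, exactly one of $y_{il}(\mathbf x)$ and $y_{jl}(\mathbf x)$ is even. The form (4) is symmetric in $i$ and $j$, so we may assume that it is $y_{il}(\mathbf x)$. Both nodes then lie on one even plane $\Sigma$ of direction $il$.

We claim that $\mathcal K(\mathbf x)$ and $\mathcal K(\mathbf x')$ have the same proportion of their elements on each side of $\Sigma$. This is clear if $\Sigma$ does not meet the interior of $T$. Otherwise neither node lies on a macro edge, and the proportion is one half for each:

- At an interior node, the point reflection in that node preserves the family of even planes and exchanges the sides of $\Sigma$.
- At a node interior to a macro face, $\Sigma$ meets the face in the line that separates the two coarse triangles.

It follows that $v_P(\mathbf x')-v_P(\mathbf x)$ is a convex combination of differences $c_{ij}(K')-c_{ij}(K)$, where $K\ni\mathbf x$ and $K'\ni\mathbf x'$ lie on the same side of $\Sigma$.

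Fix such a pair. In the polygon $P$, choose an interior point of $K$ very close to $\mathbf x$ and an interior point of $K'$ very close to $\mathbf x'$. Join them by a segment, which lies in the interior of $T$. Coarse edges meet $P$ only at nodes, so for a generic choice the segment meets no coarse edge.

Along the segment, $y_{ij}$ is odd, $y_{jl}$ stays close to an odd integer, and $y_{il}$ stays close to an even integer without reaching it. Hence no coarse face of direction $ij$, $jl$ or $il$ is crossed. Each of $y_{ik},y_{jk},y_{kl}$ moves monotonically from near one integer to near an adjacent one. It passes an even value at most once, and only close to $\mathbf x$ or $\mathbf x'$.

Therefore $K$ and $K'$ are connected through at most three coarse faces, of directions $ik$, $jk$ or $kl$. Every element of this chain contains $\mathbf x$ or $\mathbf x'$.

Let $K_1,K_2$ be consecutive elements of the chain, and put $d=c_{ij}(K_1)-c_{ij}(K_2)$. If their common face has direction $kl$, then $d=0$ by Lemma 1(c). If it has direction $ik$, the same lemma gives the second expression $d=c_{jk}(K_2)-c_{jk}(K_1)$. Applying Lemma 1(b) to both expressions and using (2), we obtain

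$$(w_{ik}+w_{jk})(d)\le2w_{ij}(d)+3w_{jk}(d)\le5\big(a_{K_1}(u)+a_{K_2}(u)\big).$$

A face of direction $jk$ is treated in the same way, with $i$ and $j$ exchanged. Altogether,

$$(w_{ik}+w_{jk})\big(v_P(\mathbf x')-v_P(\mathbf x)\big)\le C\sum_{K\subset T,\ K\cap\{\mathbf x,\mathbf x'\}\ne\emptyset}a_K(u).\tag{6}$$

Differences along $\mathbf e_l$ are covered by exchanging $k$ and $l$. When (5) and (6) are summed over all sheets, each coarse element occurs a bounded number of times. ∎

All of these estimates take place inside a single macro element. The weights of neighboring macro elements are never compared, which is why jumps in shape and coefficients have no effect.

## 4. The multigrid method

### 4.1. Stabilized recursion

We use the following additive form of AMLI [4, 5] twice. Let $U_0,U_1,\dots$ be finite-dimensional spaces with positive definite energies $b_k$ and associated operators $A_k:U_k\to U_k^*$. For $k\ge1$ let

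$$J_k:U_{k-1}\to U_k,\qquad R_k:Z_k\to U_k,\qquad D_k:Z_k^*\to Z_k$$

be linear maps, where $Z_k$ is finite-dimensional and $D_k$ is symmetric positive definite. Write $|z|_k^2=\langle D_k^{-1}z,z\rangle$.

**Lemma 4.** *Let $\nu$ be a positive integer, $0<\theta\le\frac58\nu^2$ and $\Lambda\ge1$. Assume for every $k\ge1$ that*

*(i) $b_k(J_kv')\le b_{k-1}(v')$ and $b_k(R_kz)\le|z|_k^2$ for all $v'$ and $z$;*

*(ii) every $v\in U_k$ has a splitting $v=J_kv'+R_kz$ with $b_{k-1}(v')\le\theta\, b_k(v)$ and $|z|_k^2\le\Lambda\, b_k(v)$.*

*Put $\kappa=24\Lambda+8\theta$. There is a polynomial $\phi$ of degree $\nu-1$, depending only on $\kappa$ and $\nu$, such that the operators*

$$B_0=A_0^{-1},\qquad B_k=\tfrac14R_kD_kR_k^*+\tfrac34J_k\,\phi(B_{k-1}A_{k-1})B_{k-1}\,J_k^*\tag{7}$$

*are symmetric and satisfy $\operatorname{spec}(B_kA_k)\subset[1/\kappa,1]$.*

*Proof.* Let $\mathsf T_\nu$ be the Chebyshev polynomial, and define $\phi$ by

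$$1-t\phi(t)=\frac{1+\mathsf T_\nu(x(t))}{1+\mathsf T_\nu(x(0))},\qquad x(t)=\frac{\kappa+1-2\kappa t}{\kappa-1}.$$

By convexity, $\mathsf T_\nu(x(0))\ge1+2\nu^2/\kappa$. Since $|x(t)|\le1$ on $[1/\kappa,1]$, we have there

$$(1+\kappa/\nu^2)^{-1}\le t\phi(t)\le1 .$$

Assume the assertion for $k-1$, and put $G=\phi(B_{k-1}A_{k-1})B_{k-1}$. Then $G$ is symmetric positive definite, and

$$b_{k-1}(v')\le\langle G^{-1}v',v'\rangle\le(1+\kappa/\nu^2)\,b_{k-1}(v').$$

For a surjective map $W$ and a symmetric positive definite $D$, one has $\langle(WDW^*)^{-1}v,v\rangle=\min_{Wz=v}\langle D^{-1}z,z\rangle$. This identity follows from Lagrange multipliers and underlies the auxiliary space method [16, 18]. Here it gives

$$\langle B_k^{-1}v,v\rangle=\min_{v=R_kz+J_kv'}\Big(4|z|_k^2+\tfrac43\langle G^{-1}v',v'\rangle\Big).$$

By (i) and the inequality $b_k(f+g)\le4b_k(f)+\frac43b_k(g)$, the minimum is at least $b_k(v)$. By (ii) it is at most

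$$\Big(4\Lambda+\tfrac43\theta+\tfrac{4\theta}{3\nu^2}\kappa\Big)b_k(v)\le\Big(\tfrac16\kappa+\tfrac56\kappa\Big)b_k(v)=\kappa\, b_k(v).$$

This completes the induction. ∎

One application of $B_k$ calls $B_{k-1}$ exactly $\nu$ times.

### 4.2. Line relaxation on the sheets

The problem belonging to one class is a *sheet system* in the following sense. It consists of lattice rectangles $\{0,\dots,s_1\}\times\{0,\dots,s_2\}$ and lattice triangles $\{0\le p\le q\le s\}$. Each sheet has an energy

$$\sum_{\text{nodes}}\mu(v)+\sum_{\text{horizontal edges}}\xi_1(\partial v)+\sum_{\text{vertical edges}}\xi_2(\partial v).$$

Here $\partial v$ is the difference along an edge, and the positive definite forms $\mu,\xi_1,\xi_2$ are constant on the sheet. The admissible functions are defined by two kinds of linear relations:

- A side relation says that a signed sum of traces vanishes identically. The sides involved have equal length, and each is traversed in one of its two orientations.
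- A corner relation involves only values at corners.

We again denote the admissible space by $U$ and the total energy by $b$.

**Coarsening.** For a side length $s$, put

$$Y_s=\{p,\ s-p:\ p\text{ odd},\ 1\le p<2\lfloor s/4\rfloor\},\qquad X_s=\{0,\dots,s\}\setminus Y_s .$$

The endpoints belong to $X_s$, and so do both neighbors of every point of $Y_s$. Let $\pi$ fix $X_s$ and move each point of $Y_s$ one step towards the nearer endpoint. This map is nondecreasing, commutes with $p\mapsto s-p$, and has fibers of at most two points. We omit the subscript $s$ where it is clear.

The coarse sheets consist of the nodes in $X\times X$, renumbered consecutively. Their side lengths are

$$s'=s-2\lfloor s/4\rfloor\le\tfrac12s+\tfrac32.\tag{8}$$

We give them the same relations and the forms $4\mu,2\xi_1,2\xi_2$. This defines another sheet system $(U',b')$.

Let $Q$ be restriction to $X\times X$, and let $(Jv')(p,q)=v'(\pi p,\pi q)$. The latter is well defined on triangles because $\pi$ is monotone. Both maps preserve corner values. They also act in the same way on all sides of equal length, in either orientation. Hence $Q:U\to U'$ and $J:U'\to U$.

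**Lines.** A *line* is a row or column of a sheet whose fixed coordinate $p$ belongs to $Y_s$. Its *index* is $\min(p,s-p)$. In a triangle, the row and the column with the same coordinate meet on the diagonal, and we count them as one bent line. A sheet has at most four lines of each index. Let $U^m\subset U$ consist of the admissible functions supported on the lines of index $m$.

**Lemma 5.** *For every sheet system:*

*(a) $b(Jv')\le b'(v')$ and $b'(Qv)\le4b(v)$;*

*(b) $b(\sum_mz^m)\le2\sum_mb(z^m)$ for all $z^m\in U^m$;*

*(c) for $v\in U$ there are $z^m\in U^m$ with $v-JQv=\sum_mz^m$ and $\sum_mb(z^m)\le C_3b(v)$, where $C_3$ is absolute.*

*Proof.* (a) Under $\pi\times\pi$, a coarse node has at most four preimages. A fine edge is mapped to a node or to a parallel coarse edge, and each coarse edge arises from at most two fine edges. This gives the first bound. For the second, every coarse edge is a path of at most two parallel fine edges, and different coarse edges use different fine edges.

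(b) Every node and every edge meets at most two lines.

(c) Put $z=v-JQv$. It vanishes on $X\times X$, and $b(z)\le9b(v)$ by (a).

Call a node on two lines a *crossing*. Crossings do not lie on sides, and their four neighbors lie in the sheet and are not crossings. We split $z$ into one piece for each line. At a node on exactly one line, that line receives the whole value. At a crossing $(p,q)$, the column receives $z(p,\pi q)$ and the row receives $z(p,q)-z(p,\pi q)$.

Let $z^m$ be the sum of the pieces of index $m$. On a side of length $s$, it is the trace of $z$ multiplied by the indicator function of $\{p\in Y_s:\min(p,s-p)=m\}$. It vanishes at corners. It therefore satisfies all relations, and $z^m\in U^m$.

It remains to bound the sum of the energies of the pieces. Each value of a piece is a value of $z$ or the difference of two adjacent values, which bounds the $\mu$-terms. On an edge without a crossing, at most one piece is nonzero, and it coincides with $z$ there.

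On an edge containing a crossing $(p,q)$, two pieces occur and their sum is $z$. It is enough to estimate the column piece.

- On a vertical edge its difference is, up to sign, $z(p,q\pm1)-z(p,\pi q)$. This is zero or a sum of two vertical differences of $z$.
- On a horizontal edge its difference is, up to sign, $z(p,\pi q)$. The node $(p-1,\pi q)$ lies in the sheet and in $X\times X$. Hence this value equals the horizontal difference $z(p,\pi q)-z(p-1,\pi q)$.

Thus horizontal differences are bounded by nearby horizontal differences of $z$, and vertical differences by vertical ones. No comparison between $\mu$, $\xi_1$ and $\xi_2$ is needed. Summation gives $\sum_mb(z^m)\le Cb(z)$. ∎

### 4.3. Convergence

Consider one class on level $\ell$, and coarsen its sheet system $\ell$ times. By (8), the side lengths after $k$ steps are at most $2^{\ell-k}+3$. The last system therefore has $O(M)$ nodes.

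We apply Lemma 4 to this hierarchy. On each level take $Z=\prod_mU^m$, map it to $U$ by summation, and let $D$ be one half of the exact solver on each $U^m$. Then $|z|^2=2\sum_mb(z^m)$. By Lemma 5 the hypotheses hold with

$$\nu=3,\qquad\theta=4,\qquad\Lambda=2C_3 .$$

Taking all classes together, we obtain a symmetric operator $S_\ell$ on the space $U$ of Section 3 such that

$$b(v)\le\langle S_\ell^{-1}v,v\rangle\le\kappa_0\,b(v),\qquad\kappa_0=48C_3+32.\tag{9}$$

Next we apply Lemma 4 to $V_0\subset\dots\subset V_L$ with the energy $a$. On level $\ell$, let $J_\ell$ be the inclusion, $Z_\ell=U$, $R_\ell=R$ and $D_\ell=C_1^{-1}S_\ell$. Hypothesis (i) follows from Lemma 2 and (9). Hypothesis (ii) follows from Lemma 1(a), Lemma 3 and (9), with

$$\nu=4,\qquad\theta=10,\qquad\Lambda=C_1C_2\kappa_0 .$$

The operator $B=B_L$ defined by (7) has the spectral bound of Theorem 1, with $\kappa=24C_1C_2\kappa_0+80$. Both stabilizing polynomials are the same for all meshes and coefficients.

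### 4.4. Computational cost

Constants in this subsection depend only on $r$. Functions on sheets are stored as unconstrained arrays, and functionals on admissible functions are represented by such arrays. The interface conditions are imposed only in the line solves and in the coarsest sheet solve. All other operations are local and have linear cost.

Consider a sheet system with $O(M)$ sheets, $O(M)$ side and corner relations, and side lengths $O(2^k)$. It has $O(2^k)$ spaces $U^m$.

Fix $m$. Call a node on a line of index $m$ a *junction* if it lies on a side or on a second line of index $m$. There are $O(M)$ junctions. The other nodes on these lines occur in no relation and form paths. Block tridiagonal elimination removes them in $O(M2^k)$ operations.

What remains is a positive definite quadratic minimization problem with $O(M)$ unknowns and $O(M)$ linear constraints. Its solution matrix is computed once in $O(M^3)$ operations and applied in $O(M^2)$. The same bounds hold for the coarsest sheet system.

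One visit to this sheet level thus costs $O(M4^k+M^22^k)$, and the level is visited $3^{\ell-k}$ times. Summing over $k$ and over fewer than $2^\ell$ classes, one application of $S_\ell$ costs

$$O\Big(2^\ell\sum_{k=0}^\ell3^{\ell-k}(M4^k+M^22^k)\Big)=O(M8^\ell+M^26^\ell).$$

Level $\ell$ of the tetrahedral hierarchy is visited $4^{L-\ell}$ times, and the solve on level zero costs $O(M^2)$. One application of $B$ therefore costs

$$O\Big(\sum_{\ell=0}^L4^{L-\ell}(M8^\ell+M^26^\ell)\Big)=O(N+M^26^L).$$

The setup treats each sheet level once and costs

$$O\Big(\sum_{\ell=0}^L2^\ell\sum_{k=0}^\ell(M4^k+M^32^k)\Big)=O(N+M^34^L).$$

This completes the proof of Theorem 1. ∎

## 5. Fourier analysis results

### 5.1. Two-grid convergence of block smoothers

We now ask how much of this smoother a given tetrahedron needs. Let $r=1$, so that the $w_\gamma$ can be regarded as positive numbers. Extend the grid of one macro element to $\mathbb R^3$. We consider functions with periods $n\mathbf e_1,n\mathbf e_2,n\mathbf e_3$, where $n=2^\ell\ge4$, modulo constants. A period cell has $n^3$ nodes and $6n^3$ elements. This is the setting of LFA with the frequencies sampled on a lattice.

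The seven families of planes in [10] are the level sets of the six functions $y_{ij}$ and of $y_{01}+y_{23}$. A *block type* is a nonempty set $H$ of these seven functions. Its *blocks* are the sets of nodes on which the functions in $H$ take prescribed values modulo $n$. This covers the seven plane types, the seven line types and single points.

We say that $\mathbf e_m$ is *tangent* to $H$ if every function in $H$ is constant along $\mathbf e_m$. Define

$$d_{ij}(H)=w_{ij}+\sum_{\substack{m\in\{k,l\}\\ \mathbf e_m\text{ not tangent to }H}}(w_{im}+w_{jm}).$$

In a *sweep* of type $H$, the blocks are colored so that no element contains nodes of two blocks of the same color. The colors are then relaxed exactly, one after another. The undamped four-color smoother and zebra relaxation of the planes $y_{ij}=\text{const}$ are examples.

**Theorem 2.** *In this scalar periodic setting, let a two-grid cycle consist of an exact Galerkin coarse-grid correction and sweeps whose types form a nonempty set $\mathcal H$. Let $E$ be its error propagation operator, and put*

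$$\delta=\min_\gamma\ \max_{H\in\mathcal H}\ \frac{w_\gamma}{d_\gamma(H)}.$$

*Then*

$$c\,\delta\le1-\|E\|_a^2\le C\,\delta,$$

*where $c,C>0$ depend only on the total number of color steps.*

The number $\|E\|_a^2$ is the asymptotic convergence factor of the symmetrized cycle.

*Proof.* Constants in this proof may depend on the number of steps. The operator $E$ is a product of factors $\mathrm{Id}-\Pi_s$, with $a$-orthogonal projections $\Pi_s$. Put $u_0=u$ and $u_s=u_{s-1}-\Pi_su_{s-1}$. Then

$$a(u)-a(Eu)=\sum_sa(\Pi_su_{s-1}),\qquad\|\Pi_su_{s-1}-\Pi_su\|_a\le\sum_{t<s}\|\Pi_tu_{t-1}\|_a .$$

Induction on $s$ gives

$$c\sum_sa(\Pi_su)\le a(u)-a(Eu)\le C\sum_sa(\Pi_su).\tag{10}$$

**Lower bound.** The proofs of Lemmas 1–3 are local. They apply to the periodic grid, where every node is interior and there are no interface conditions. Write $u=Iu+Rv$ as in Lemma 3.

For a sheet $P$ of direction $\gamma$, choose a sweep of a type $H$ with $d_\gamma(H)\le w_\gamma/\delta$. Split $v_P$ into its restrictions to the colors of that sweep. This does not change the total contribution of nodes and tangent edges to (4). The other edges contribute at most $4d_\gamma(H)\sum_{\mathbf x}v_P(\mathbf x)^2$. The pieces therefore have total energy at most $5\delta^{-1}b_P(v_P)$.

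Collect the pieces by color step, and use Lemmas 1(a), 2 and 3. We obtain $u=\sum_su^s$ with $u^s\in\operatorname{range}\Pi_s$ and $\sum_sa(u^s)\le C\delta^{-1}a(u)$. Since $a(u)=\sum_sa(\Pi_su,u^s)$, the Cauchy–Schwarz inequality yields $\sum_sa(\Pi_su)\ge c\,\delta\,a(u)$. Now apply (10).

**Upper bound.** Fix $\gamma=ij$, and take the Fourier mode $\chi=1-2\psi_\gamma$, whose nodal values are $(-1)^{y_\gamma}$. It is an eigenvector of the stiffness matrix, and $a(\chi)=24n^3w_\gamma$. Therefore

$$a(\chi,\varphi)=24w_\gamma\sum_{\mathbf x}\chi(\mathbf x)\varphi(\mathbf x).\tag{11}$$

Among the 14 neighbors of a coarse node, $y_\gamma$ is odd at eight and even at six. For a coarse basis function the sum in (11) is thus $1+\frac12(6-8)=0$. The coarse-grid projection of $\chi$ vanishes.

Let $\beta$ be a block of type $H$, and put $f=\chi\mathbf 1_\beta$. The block is a coset of a subgroup of the periodic lattice, so $f$ is an eigenvector of its principal submatrix. By (11), the projection of $\chi$ onto the block is a multiple of $f$, with energy $(24w_\gamma|\beta|)^2/a(f)$. We claim that

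$$a(f)\ge\tfrac1{20}\,d_\gamma(H)\,|\beta|.\tag{12}$$

Let $\partial_g$ be the forward difference along $\mathbf e_g$, and let $g\ne h$. Take two adjacent elements that contain $\mathbf x$ and $\mathbf x+\mathbf e_g+\mathbf e_h$ and differ only in the vertices $\mathbf x+\mathbf e_g$ and $\mathbf x+\mathbf e_h$. The gradients of $f$ on them differ by $\pm\partial_g\partial_hf(\mathbf x)\nabla y_{gh}$. Summing over translates gives

$$w_{gh}\sum_{\mathbf x}|\partial_g\partial_hf(\mathbf x)|^2\le4a(f).$$

The function $|\partial_g\partial_hf|$ is integer-valued and invariant under the translations preserving $\beta$. The sum is therefore either zero or at least $|\beta|$. It is nonzero whenever $f$ has a nonzero Fourier coefficient at a mode that is invariant under neither $\mathbf e_g$ nor $\mathbf e_h$.

For $gh=ij$, such a mode is $\chi$. Next let $m\in\{k,l\}$, with $\mathbf e_m$ not tangent to $H$. Choose $\zeta\in H$ that changes along $\mathbf e_m$, and take the mode $\chi\exp(2\pi\mathrm i\zeta/n)$. On $\beta$ it is a constant multiple of $\chi$, so it is not orthogonal to $f$. Each of the four steps $\mathbf e_g$ changes $\zeta$ by $0$ or $\pm1$, and $n\ge4$. Hence this mode is invariant under none of $\mathbf e_m,\mathbf e_i,\mathbf e_j$, and it serves for $gh=im$ and $gh=jm$.

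Each of the at most five weights in $d_\gamma(H)$ is thus at most $4a(f)/|\beta|$, which proves (12).

Blocks of one color are $a$-orthogonal. Summing over blocks and sweeps gives

$$\sum_sa(\Pi_s\chi)\le C\max_{H\in\mathcal H}\frac{w_\gamma}{d_\gamma(H)}\,a(\chi).$$

Apply (10) and minimize over $\gamma$. ∎

**Corollary 3.** *In the setting of Theorem 2:*

*(a) For one four-color sweep, $1-\|E\|_a^2$ lies between two absolute positive multiples of $w_{\min}/w_{\max}$.*

*(b) Let $w_{ij}$ be the smallest weight. One zebra-plane sweep of direction $ij$ and one of direction $kl$ give $\|E\|_a\le\rho_0$, with an absolute constant $\rho_0<1$.*

*Proof.* (a) For point blocks, (2) gives $\frac12w_{\max}\le d_\gamma\le5w_{\max}$.

(b) The ratios $w_\gamma/d_\gamma$ for $\gamma=ij$ and $\gamma=kl$ equal one for the respective sweeps. For $\gamma=ik$ and $H=\{y_{ij}\}$, inequality (2) and the minimality of $w_{ij}$ give

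$$d_{ik}(H)=w_{ik}+w_{ij}+w_{jk}\le6w_{ik}.$$

The other three directions are symmetric, so $\delta\ge\frac16$. ∎

### 5.2. Degenerate tetrahedra

For the Laplace operator, $\nabla y_{ij}=\pm\,\mathbf e_k\times\mathbf e_l/(6|\tau|)$, and hence

$$w_{ij}=\frac{|\mathbf e_k\times\mathbf e_l|^2}{36|\tau|}.$$

The choice of smoother is thus governed by six areas, spanned by pairs of edges of the closed path $\mathbf p_0\mathbf p_1\mathbf p_2\mathbf p_3$. We call a smoother *robust* along a family of tetrahedra if the two-grid norm in Theorem 2 stays bounded away from one. The following statements concern this two-grid norm only.

**Needle.** Let a face of fixed shape shrink, while the opposite vertex stays fixed outside its plane. One weight becomes negligible, and the other five remain comparable. A smoother is robust exactly when it includes plane relaxation parallel to the small face. This agrees with the observations in [10].

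**Wedge.** Let one edge shrink in a fixed direction transversal to the limiting triangle. If this edge is parallel to some $\mathbf e_m$, the three small weights are comparable, and line relaxation along it is robust. If it is $\mathbf p_0\mathbf p_2$, only $w_{03}$ and $w_{12}$ become negligible. Then both corresponding plane sweeps are necessary, and no line smoother is robust. The vertex numbering therefore matters.

**Cap.** Let one vertex tend to an interior point of the fixed opposite face. All six areas have positive limits. The four-color smoother is then robust, however flat the cap becomes, with a bound that depends on the limiting configuration.

**Sliver.** If the vertices tend to a strictly convex quadrilateral without parallel sides, the four-color smoother is again robust. If $\mathbf p_0\mathbf p_1\mathbf p_2\mathbf p_3$ tends to a parallelogram, exactly $w_{02}$ and $w_{13}$ become negligible. A smoother is then robust exactly when it includes both of these plane directions. In particular, no single family of lines or planes suffices.

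## 6. Conclusions

For linear elements with coefficients constant on each macro element, multigrid convergence on semi-structured tetrahedral meshes can be made independent of the input mesh, the coefficients and the number of levels. For a fixed number of macro elements the work is linear in the number of fine elements, with a constant independent of the geometry. The planes and lines that achieve this are defined on the whole domain by barycentric coordinates alone. On periodic grids, six areas determine the two-grid behavior of colored block smoothers for the Laplace operator, up to constant factors.

The constants in the proofs are large and have not been optimized, and no numerical experiments are reported. The operation counts assume exact arithmetic. The results concern the solution of the discrete system, and they do not remove the approximation errors caused by large angles [2] or by locking.
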